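# Randomly Shifted Lattice Rules with Flat Importance Sampling for Integrands with Polyhedral Kinks and Jumps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Zheng proved that a randomly shifted lattice rule with a Gaussian importance density has root mean square error (RMSE) $O(N^{-1+1/\alpha^2+\delta})$ for integrands in a weighted Sobolev space with parameter $\alpha^2>2$. We improve this rate and allow kinks and jumps by sampling from a fixed mixture of uniform densities with smooth weights. The dimension $d$ is fixed and $N$ is prime. The pieces of the integrand are separated by finitely many hyperplanes whose normals span $s\ge1$ dimensions, and the generating vector may depend on these normals. If the pieces lie in the same Sobolev space, the RMSE is $O(N^{-1}\log^{d+s-1}N)$. If the integrand is $C^{k-1}$ with $k\ge1$, and its pieces are sufficiently smooth with moderately growing derivatives, the RMSE is $O(N^{-1-k/s})$. For suitable normals and unknown offsets, no randomized algorithm based on function values has a better worst-case order. In the Black–Scholes model we obtain, without preintegration, $O(N^{-2})$ for arithmetic Asian calls, $O(N^{-1-1/d})$ for lookback calls and $O(N^{-1}\log^{d-1}N)$ for barrier options.

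**Keywords:** importance sampling; quasi-Monte Carlo; lattice rules; discontinuous integrands

**MSC:** 65C05; 65D30; 91G60

## 1. Introduction

Option prices and marginal likelihoods are often Gaussian integrals. Randomized quasi-Monte Carlo (QMC) methods can estimate them faster than the Monte Carlo rate $N^{-1/2}$, and importance sampling (IS) is frequently added to reduce the variance. Wang and Zheng [1] analyzed randomly shifted lattice rules with optimal drift IS (ODIS) and Laplace IS (LapIS). Their main result, Theorem 2 of [1], gives the RMSE $O(N^{-1+1/\alpha^2+\delta})$ when the weighted integrand belongs to a reproducing kernel Hilbert space (RKHS) from [2]. For LapIS it requires an eigenvalue condition. The theorem does not cover their Asian option example, whose analysis they left open.

For smooth integrands, more is now known. He, Wang and Wang [3] refined the growth conditions. Heavy-tailed proposals give scrambled nets the rate $N^{-3/2+\epsilon}$ [4], lattices scaled to growing boxes give higher orders [5], and boundary-damping IS gives dimension-independent bounds [6].

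For general jumps, the bounds for scrambled nets in [7,8] have order $N^{-1/2-1/(4d-2)+\epsilon}$. Liu [9] showed that axis-parallel jumps need not slow a lattice rule. Preintegration restores the rate $N^{-1+\epsilon}$ [10,11], but it needs one-dimensional integrals across the discontinuity and a monotonicity condition [12].

The closest results come from lattice point counting in polyhedra [13]. Colzani, Gigante and Travaglini [14] found rank-1 lattices with discrepancy $O(N^{-1}\log^dN)$ for polyhedra with prescribed normals, and [15] gives a Koksma–Hlawka inequality for a smooth function times an indicator. The exponent 1 for polyhedral jumps on the torus is therefore known. These results do not apply to ODIS or LapIS, because the normal distribution function bends oblique hyperplanes.

This study makes the following contributions.

- We give an IS scheme, independent of $N$, that keeps hyperplanes flat. It replaces the rate of [1] by $N^{-1}$ times a power of $\log N$. It also allows polyhedral jumps between functions of the RKHS and needs no eigenvalue condition.
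- For $C^{k-1}$ integrands ($k\ge1$) with smooth pieces and hyperplanes of rank $s$, we prove the order $N^{-1-k/s}$ with no logarithmic factor, together with a matching worst-case lower bound. The hyperplanes may cross, and no monotonicity is required.
- When the hyperplanes involve only a fixed number of coordinates, a variant retains the dimension-independent bound of [1].
- We show that the estimator of [1] can have exponent only $1/2+(2k+1)/(2d)$ in the presence of a single hyperplane.

Section 2 introduces the estimators. Section 3 proves the upper and lower bounds, Section 4 gives case studies, and Section 5 concludes. A Fourier estimate is proved in Appendix A.

## 2. Preliminary

### 2.1. Randomly Shifted Lattice Rules

Let $N$ be prime, $q\in\{1,\dots,N-1\}^d$, and let $\Delta$ be uniform on $[0,1)^d$. For $g\in L^2([0,1)^d)$, the estimator

$$\hat I_N(g)=\frac1N\sum_{n=0}^{N-1}g\Big(\Big\{\frac{nq}N+\Delta\Big\}\Big)$$

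is unbiased for $\int g$. By Parseval's identity (see [16]), its RMSE $e(g;q)$ satisfies

$$e(g;q)^2=\sum_{h\in\mathbb Z^d\setminus\{0\},\ h\cdot q\equiv0}|\hat g(h)|^2. \tag{1}$$

Congruences are modulo $N$. Fourier coefficients and transforms use the kernel $e^{-2\pi\mathrm i\xi\cdot z}$. We write $\langle x\rangle=1+|x|$, and $\partial^{\mathfrak u}$ denotes the mixed first derivative in the variables $\mathfrak u\subseteq\{1,\dots,d\}$.

### 2.2. Importance Sampling

Let $p(\cdot;\mu,\Sigma)$ be the normal density, $\varphi_d$ the standard normal density on $\mathbb R^d$, and $\Phi$ the standard normal distribution function, applied componentwise. For a vector $\mu$ and an invertible matrix $L$, put

$$w(z)=|\det L|\,G(\mu+Lz)\,p(\mu+Lz;\mu_0,\Sigma_0),\qquad F=w/\varphi_d. \tag{2}$$

The quantity to be computed is

$$I=\int_{\mathbb R^d} G(x)p(x;\mu_0,\Sigma_0)\,dx=\int_{\mathbb R^d}w(z)\,dz.$$

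#### 2.2.1. ODIS and LapIS Estimators

Gaussian IS applies the lattice rule to $F\circ\Phi^{-1}$. Both ODIS and LapIS take $\mu$ to be the mode of $Gp$. ODIS takes $LL^T=\Sigma_0$, while LapIS takes the inverse Hessian of $-\log(Gp)$ at the mode.

#### 2.2.2. Flat Estimator

We keep $\mu$ and $L$, but draw $z$ uniformly from $[-2^\ell,2^\ell)^d$ with probability $2^{-\ell}$, $\ell\ge1$. Fix $\chi\in C_c^\infty((-1,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]^d$. The functions

$$\chi_1(z)=\chi(z/2),\qquad \chi_\ell(z)=\chi(2^{-\ell}z)-\chi(2^{1-\ell}z)\quad(\ell\ge2)$$

are nonnegative and sum to 1. Their derivatives are bounded uniformly in $\ell$. Moreover, $\chi_\ell$ vanishes for $|z|_\infty\ge2^\ell$ and, if $\ell\ge2$, for $|z|_\infty\le2^{\ell-2}$.

Let $U_\ell=[2^{-\ell},2^{1-\ell})\times[0,1)^{d-1}$, let $u^{(\ell)}$ be its center, and let

$$D_\ell=2^{-\ell-1}\operatorname{diag}(2^{-\ell},1,\dots,1).$$

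The *flat estimator* is $\hat I_N(g_w)$, where

$$g_w(u)=\frac{(\chi_\ell w)\big(D_\ell^{-1}(u-u^{(\ell)})\big)}{\det D_\ell},\qquad u\in U_\ell. \tag{3}$$

It uses $N$ values of $w$. A change of variables gives

$$\hat g_w(h)=\sum_{\ell\ge1}e^{-2\pi\mathrm ih\cdot u^{(\ell)}}\,\widehat{\chi_\ell w}(D_\ell h). \tag{4}$$

In particular $\hat g_w(0)=I$, so the estimator is unbiased. This is multiple importance sampling in the sense of Veach and Guibas [17]. Smooth partitions of unity were used for Gaussian quadrature in [18].

### 2.3. Reproducing Kernel Hilbert Space

For positive weights $\gamma_j$, the space $\mathcal F$ of [1] has the norm

$$\|f\|_{\mathcal F}^2=\sum_{\mathfrak u}\Big(\prod_{j\in\mathfrak u}\gamma_j^{-1}\Big)\int_{\mathbb R^{|\mathfrak u|}}|\partial^{\mathfrak u}f(z_{\mathfrak u},0)|^2e^{-|z_{\mathfrak u}|^2/\alpha^2}\,dz_{\mathfrak u}.$$

It is a tensor product of univariate spaces. We allow complex-valued functions.

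Let $\alpha^2>2$ and $r=1-1/\alpha^2$. We recall the following facts from [1,2]. On the $j$th factor, the squared norm $\sigma_j(n)$ of the functional $f\mapsto\int fe^{-2\pi\mathrm in\Phi}\varphi_1$ is the $n$th Fourier coefficient of the shift-invariant kernel. It satisfies $1\le\sigma_j(0)\le1+C_\alpha\gamma_j$ and

$$\sigma_j(n)=\frac{\gamma_j}{\pi^2n^2}\int_{\mathbb R}\sin^2(\pi n\Phi(t))\,e^{t^2/\alpha^2}dt\le C_\alpha\gamma_j|n|^{-2r},\qquad n\ne0. \tag{5}$$

The component-by-component (CBC) algorithm produces vectors $q$ whose squared shift-averaged worst-case error obeys

$$\sum_{h\ne0,\ h\cdot q\equiv0}\ \prod_{j=1}^d\sigma_j(h_j)=O(N^{-2r+\delta})\quad\text{for every }\delta>0. \tag{6}$$

This yields the rate in Theorem 2 of [1] for $F\in\mathcal F$.

## 3. Main Results

### 3.1. Error Bounds for Importance Sampling

We begin with a lemma that turns a count of large Fourier coefficients into an error bound. The idea of excluding the largest coefficients and averaging over the others goes back to Bakhvalov; see [19].

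**Lemma 1.** *Let $(a_i,h_i)$ be a countable family with $a_i\in[0,1]$ and $h_i\in\mathbb Z^d$. Suppose that, for some $0<\tau<2$, $b\ge0$ and $A>0$,*

$$\#\{i:a_i\ge1/X\}\le AX^\tau\log^b(2X)\quad(X\ge1),\qquad \sum_{i:\,h_i\in N\mathbb Z^d\setminus\{0\}}a_i^2\le AN^{-2/\tau}. \tag{7}$$

*Then at least $15/16$ of the vectors $q$ satisfy*

$$\sum_{i:\,h_i\ne0,\ h_i\cdot q\equiv0}a_i^2\le C\,(N^{-1}\log^bN)^{2/\tau},$$

*where $C$ depends only on $A$, $\tau$ and $b$.*

**Proof.** Group the terms with $Xa_i<1$ according to $2^{-m}\le Xa_i<2^{1-m}$, $m\ge1$. Since $\tau<2$, the first condition gives

$$\sum_i\min(1,X^2a_i^2)\le CX^\tau\log^b(2X),\qquad X\ge1. \tag{8}$$

In particular $\sum_ia_i^2\le C$. Take $X=c(N/\log^bN)^{1/\tau}$ with a small constant $c$. If $X<1$, the conclusion holds for every $q$. Otherwise define

$$S(q)=\sum_{i:\,h_i\notin N\mathbb Z^d,\ h_i\cdot q\equiv0}\min(1,X^2a_i^2).$$

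For uniformly random $q$, each of these congruences has probability at most $1/(N-1)$. By (8), we can fix $c$ so that $\mathbb ES\le1/16$. Thus $S(q)<1$ for at least $15/16$ of the vectors.

For such $q$, no term of $S(q)$ is truncated, so the corresponding $a_i^2$ sum to less than $X^{-2}$. The second condition in (7) bounds the remaining terms. $\square$

An *arrangement* is a family of at most $M$ affine hyperplanes. Its *cells* are the components of their complement. Its *rank* $s\ge1$ is the dimension of the span $V$ of the normals.

A *flag* $\mathcal B$ is a chain $V=V_s\supset\dots\supset V_0=\{0\}$ in which $\dim V_j=j$ and each $V_{j-1}$ equals $V_j\cap n^\perp$ for one of the normals $n$. There are at most $M^s$ flags. Let $\pi_j$ be the orthogonal projection onto $V_j$, and let $\xi_\perp=\xi-\pi_s\xi$. For an integer $k\ge0$, put

$$K=(k+1)(d+2)^2,\qquad J=(k+1)(d+1),\qquad \tau=\frac{s}{s+k},$$

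$$\Omega_{\mathcal B}(\xi)=\langle\xi\rangle^{-k}\langle\xi_\perp\rangle^{-J}\prod_{j=1}^s\langle\pi_j\xi\rangle^{-1},\qquad \Omega_0(\xi)=\prod_{j=1}^d\langle\xi_j\rangle^{-1}.$$

These functions are at most 1, and they change by a bounded factor under translations of length at most $\sqrt d$. Throughout, membership in $C^{k-1}$ imposes no condition when $k=0$.

**Lemma 2.** *The functions $\Omega_{\mathcal B}$ and $\Omega_0$ are square-integrable. Their $L^2$ norms and the constants below are bounded in terms of $d$, $k$ and $M$.*

*(a) Let $v\in C^{k-1}$ coincide on each cell $P$ with a function $v_P\in C^K(\mathbb R^d)$. Suppose that each $v_P$ vanishes outside $[-R,R]^d$, where $R\ge1$, and that its derivatives of order at most $K$ are bounded by 1. Then*

$$|\hat v(\xi)|\le CR^d\sum_{\mathcal B}\Omega_{\mathcal B}(\xi).$$

*(b) Let the points of $Z\subset\mathbb R^d$ have mutual distances at least $\epsilon\in(0,1]$. Set $b=s-1$ if $k=0$, and $b=0$ otherwise. Then*

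$$\#\{\xi\in Z:\Omega_{\mathcal B}(\xi)\ge1/X\}\le C\epsilon^{-d}X^\tau\log^b(2X),\qquad X\ge1.$$

*(c) For the same sets $Z$,*

$$\sum_{\xi\in Z,\ |\xi|\ge\epsilon/2}\Omega_{\mathcal B}(N\xi)^2\le CN^{-2k-2}\epsilon^{-d-2k-2}.$$

*This also holds for $\Omega_0$, with $k=0$.*

The proof is in Appendix A. We consider two classes of integrands. In both, $w$ coincides on each cell $P$ of an arrangement with a function $w_P$ defined on all of $\mathbb R^d$.

**Assumption 1** (Sobolev Pieces). With $K=(d+2)^2$ and weak derivatives,

$$\|w\|_{\mathrm{mix}}^2:=\max_P\sum_{\mathfrak u}\int_{\mathbb R^d}\langle z\rangle^{2K}|\partial^{\mathfrak u}w_P(z)|^2dz<\infty.$$

**Assumption 2** (Smooth Pieces). We have $w\in C^{k-1}$, $w_P\in C^K$, and

$$\|w\|_K:=\max_P\max_{|\nu|\le K}\sup_z\langle z\rangle^K|\partial^\nu w_P(z)|<\infty.$$

Thus $k=0$ permits jumps and $k=1$ permits kinks. We can now state the main result.

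**Theorem 1.** *Fix the normals of an arrangement of rank $s$, and let $N$ be prime. For each of the following bounds there is a set $\mathcal Q$, containing at least $15/16$ of all generating vectors, such that the bound holds for every $q\in\mathcal Q$. The set does not depend on $w$ or on the offsets of the hyperplanes.*

*(i) Under Assumption 1,*

$$e(g_w;q)\le C\|w\|_{\mathrm{mix}}\,N^{-1}\log^{d+s-1}N.$$

*(ii) Under Assumption 2,*

$$e(g_w;q)\le C\|w\|_K\begin{cases}N^{-1}\log^{s-1}N,&k=0,\\ N^{-1-k/s},&k\ge1.\end{cases} \tag{9}$$

*The constants depend only on $d$, $k$, $M$ and $\chi$.*

**Proof.** Take $k=0$ in part (i). By (4) and the Cauchy–Schwarz inequality,

$$|\hat g_w(h)|^2\le\sum_{\ell\ge1}2^\ell\,|\widehat{\chi_\ell w}(D_\ell h)|^2. \tag{10}$$

The points of $D_\ell\mathbb Z^d$ have mutual distances at least $\epsilon_\ell=2^{-2\ell-1}$. Put $\Lambda=K-d-1$. Since $\Lambda\ge(k+1)(d^2+3d+3)$ and $\tau\ge1/(k+1)$, we have

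$$\Lambda\tau>2d,\qquad\Lambda>d+2k+2. \tag{11}$$

We prove (ii) first. The derivatives of $\chi_\ell w_P$ of order at most $K$ are bounded by $C2^{-K\ell}\|w\|_K$. Lemma 2(a) with $R=2^\ell$, together with (10), gives

$$|\hat g_w(h)|^2\le C\|w\|_K^2\sum_{\ell,\mathcal B}a_{\ell,\mathcal B,h}^2,\qquad a_{\ell,\mathcal B,h}=2^{-\Lambda\ell}\Omega_{\mathcal B}(D_\ell h).$$

Attach the frequency $h$ to $a_{\ell,\mathcal B,h}$. By Lemma 2(b) and (11), the number of these values that are at least $1/X$ is at most

$$C\sum_\ell2^{2d\ell}(2^{-\Lambda\ell}X)^\tau\log^b(2X)\le CX^\tau\log^b(2X).$$

Here the levels with $2^{-\Lambda\ell}X<1$ contribute nothing. By Lemma 2(c) and (11),

$$\sum_{\ell,\mathcal B}\ \sum_{h\ne0}a_{\ell,\mathcal B,Nh}^2\le CN^{-2k-2}\sum_\ell2^{-2\ell(\Lambda-d-2k-2)}\le CN^{-2/\tau}.$$

Thus (7) holds. The family is square-summable, so $g_w\in L^2$. It depends on the arrangement only through the normals. Lemma 1 and (1) prove (ii).

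For (i), put $\phi=\chi_\ell w_P$ and $v=\chi(2^{-\ell-1}\cdot)1_P$, so that $\chi_\ell w1_P=\phi v$. Plancherel's theorem gives

$$\int|\hat\phi|^2\Omega_0^{-2}\le C\sum_{\mathfrak u}\|\partial^{\mathfrak u}\phi\|_2^2\le C2^{-2K\ell}\|w\|_{\mathrm{mix}}^2.$$

Apply Cauchy–Schwarz to $\widehat{\phi v}=\hat\phi*\hat v$, apply Lemma 2(a) to $v$, and sum over the cells. This yields

$$|\widehat{\chi_\ell w}(\xi)|^2\le C2^{-2(K-d)\ell}\|w\|_{\mathrm{mix}}^2\sum_{\mathcal B}(\Omega_0^2*\Omega_{\mathcal B}^2)(\xi).$$

By the translation property, the convolution is comparable to $\sum_{\eta\in\mathbb Z^d}\Omega_0(\eta)^2\Omega_{\mathcal B}(\xi-\eta)^2$. Hence

$$|\hat g_w(h)|^2\le C\|w\|_{\mathrm{mix}}^2\sum_{\ell,\mathcal B,\eta}a_{\ell,\mathcal B,\eta,h}^2,\qquad a_{\ell,\mathcal B,\eta,h}=2^{-\Lambda\ell}\Omega_0(\eta)\,\Omega_{\mathcal B}(D_\ell h-\eta). \tag{12}$$

Such a value can reach $1/X$ only if $|\eta|_\infty\le X$. By Lemma 2(b), the number that do so is at most

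$$C\sum_\ell2^{(2d-\Lambda)\ell}\sum_{|\eta|_\infty\le X}\Omega_0(\eta)\,X\log^{s-1}(2X)\le CX\log^{d+s-1}(2X).$$

For the second condition in (7), we claim that

$$\sum_{h\ne0}\int\Omega_0(\eta)^2\,\Omega_{\mathcal B}(ND_\ell h-\eta)^2d\eta\le CN^{-2}\epsilon_\ell^{-d-2}. \tag{13}$$

For $h\ne0$, at least one of $ND_\ell h-\eta$ and $\eta$ has length at least $N\epsilon_\ell/2$. In the first case, fix $\eta$, apply Lemma 2(c) to $Z=D_\ell\mathbb Z^d-\eta/N$, and integrate against $\Omega_0(\eta)^2$. In the second case, substitute $\eta\mapsto ND_\ell h-\eta$ and exchange the roles of $\Omega_0$ and $\Omega_{\mathcal B}$. This proves (13).

Multiplying (13) by $2^{-2\Lambda\ell}$ and summing over $\ell$ and $\mathcal B$ gives $O(N^{-2})$ by (11). Lemma 1, with $\tau=1$ and $b=d+s-1$, completes the proof. $\square$

The next corollary states the improvement in the terms of [1].

**Corollary 1.** *Let $\mu$ be arbitrary and $L$ invertible in (2). In particular, they may be the ODIS or LapIS parameters.*

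*(a) Suppose that $F$ coincides on each cell with some $f_P\in\mathcal F$, where $\alpha^2>1$. Then, for $q\in\mathcal Q$,*

$$e(g_w;q)\le C\max_P\|f_P\|_{\mathcal F}\,N^{-1}\log^{d+s-1}N,$$

*where $C$ also depends on $\alpha$ and the weights. For $F\in\mathcal F$, the RMSE is $O(N^{-1}\log^dN)$.*

*(b) Suppose that $G\in C^{k-1}$ coincides, on each cell of an arrangement of rank $s$, with a function in $C^K(\mathbb R^d)$ whose derivatives of order at most $K$ are $O(\exp(c|x|^\beta))$ for some $\beta<2$. Then (9) holds.*

**Proof.** Every $f\in\mathcal F$ has the representation

$$f(z)=\sum_{\mathfrak v}\int_0^{z_{\mathfrak v}}\partial^{\mathfrak v}f(t_{\mathfrak v},0)\,dt_{\mathfrak v}.$$

Differentiate in $z_{\mathfrak u}$ and apply Cauchy–Schwarz to the remaining integrals, using $\int_0^{|x|}e^{t^2/\alpha^2}dt\le|x|e^{x^2/\alpha^2}$. This gives

$$\int|\partial^{\mathfrak u}f|^2e^{-c|z|^2}dz\le C\|f\|_{\mathcal F}^2\qquad\text{for }c>1/\alpha^2.$$

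Choose $c<1$. Since $\varphi_d^2$ is proportional to $e^{-|z|^2}$, the product rule gives $\|w\|_{\mathrm{mix}}\le C\max_P\|f_P\|_{\mathcal F}$. For $F\in\mathcal F$, use any single hyperplane. This proves (a).

In (b), the affine change of variables preserves the rank, and the Gaussian factor in (2) dominates the growth of the derivatives. Thus Assumption 2 holds. $\square$

Unlike the LapIS statement in [1], part (b) has no eigenvalue condition. The median technique of Goda and L'Ecuyer [20] also removes the need to know the normals, at the cost of $O(\log N)$ repetitions.

**Corollary 2.** *Under Assumption 2, let $n\ge4(k+1)\log_2N$ be odd. The median of $n$ flat estimators, with independent uniform generating vectors and shifts, has an RMSE satisfying (9).*

**Proof.** Let $E$ be the right-hand side of (9). By Theorem 1 and Chebyshev's inequality, each estimate has error greater than $4E$ with probability at most $1/8$. The median therefore has error greater than $4E$ with probability at most $2^n8^{-n/2}=2^{-n/2}$. By (3), $|g_w|\le C\|w\|_K$ almost everywhere. The RMSE is thus at most $4E+C\|w\|_K2^{-n/4}$, and $2^{-n/4}\le N^{-k-1}$. $\square$

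**Remark 1.** A suitable $q$ can also be selected component by component. At step $j$, minimize the part of $S(q)$ whose frequencies have their last nonzero residue in position $j$. Each minimum is at most the average over $q_j$, so the final vector has $S(q)\le1/16$. We make no claim about the cost of this search.

The constants in Theorem 1 depend on $d$. This can be avoided when the hyperplanes involve only $z'=(z_1,\dots,z_s)$. Write $u=(u',u'')$ accordingly. Define $\tilde g(u',u'')$ by applying (3), in dimension $s$, to the function

$$z'\mapsto F(z',\Phi^{-1}(u''))\,\varphi_s(z').$$

The last $d-s$ variables are then sampled exactly as in [1].

**Theorem 2.** *Let $\alpha^2>2$, $1/2<\lambda<r$, and $\sum_{j\ge1}\gamma_j^{1/(2\lambda)}<\infty$. Suppose that the normals span $\mathbb R^s\times\{0\}$ and that $F$ coincides on each cell with some $f_P\in\mathcal F$. Then, on a set of at least $15/16$ of the generating vectors that is independent of the $f_P$ and the offsets,*

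$$e(\tilde g;q)\le C\max_P\|f_P\|_{\mathcal F}\,N^{-\lambda}.$$

*For fixed $s$ and $M$, the constant $C$ is independent of $d$.*

**Proof.** Write $h=(h',h'')$. The contribution of $f_P$ to the $h$th Fourier coefficient of $\tilde g$ is a tensor product of bounded functionals. One acts on the first $s$ variables, and the others are those of Section 2.3. Its norm is the product of their norms.

Let $(a_i,h_i')$ be the family (12) in dimension $s$. By (12) and the embedding in Corollary 1(a), the first functional has squared norm at most $C\sum_{i:h_i'=h'}a_i^2$. Since $\prod_j(1+C_\alpha\gamma_j)<\infty$, (5) bounds the squared Fourier coefficient by

$$C\max_P\|f_P\|_{\mathcal F}^2\sum_{i:\,h_i'=h'}a_{i,h''}^2,\qquad a_{i,h''}=a_i\prod_{j>s,\ h_j\ne0}(C_\alpha\gamma_j)^{1/2}|h_j|^{-r}.$$

Since $1/\lambda>1$, the count following (12) gives $\sum_ia_i^{1/\lambda}<\infty$. Hence

$$\sum_{i,h''}a_{i,h''}^{1/\lambda}\le C\prod_{j\ge1}\Big(1+2\zeta(r/\lambda)(C_\alpha\gamma_j)^{1/(2\lambda)}\Big)<\infty.$$

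After division by a constant independent of $d$, the family lies in $[0,1]$ and satisfies the first condition of (7) with $\tau=1/\lambda$ and $b=0$.

Among the frequencies in $N\mathbb Z^d\setminus\{0\}$, those with $h'\ne0$ contribute $O(N^{-2})$ by (13), and those with $h''\ne0$ contribute $O(N^{-2r})$. In both cases the dependence on $d$ is bounded by the convergent product $\prod_j(1+2\zeta(2r)C_\alpha\gamma_j)$. Lemma 1 now applies. $\square$

### 3.2. Lower Bounds

The order in (9) cannot be improved when $k\ge1$ or $s=1$. The proof uses the classical method of hidden bumps (see [21]).

**Theorem 3.** *Let $k\ge0$ and $1\le s\le d$. There are $M$, $c>0$ and a fixed set of normals of rank $s$ with the following property. For every $N$ and every randomized, possibly adaptive, algorithm that accesses $w$ only through at most $N$ function values, some $w$ satisfies Assumption 2 with these normals, has $\|w\|_K\le1$, and gives an RMSE of at least $cN^{-1-k/s}$.*

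**Proof.** Choose $s+k$ vectors $v_i\in\mathbb R^s$, any $s$ of which are linearly independent. Let $B$ be the density of $\sum_it_iv_i$, where the $t_i$ are independent and uniform on $[0,1]$. This box spline is nonnegative, compactly supported and $C^{k-1}$. It is a polynomial of degree at most $k$ on each cell of a finite arrangement of rank $s$ ([22], Chapter I).

For $\epsilon=c_0N^{-1/s}$ with $c_0$ small, there are $4N$ points $y\in[0,1]^s$ such that the functions

$$w_y(z)=c_1\epsilon^kB\big((z'-y)/\epsilon\big)\,\varphi_d(z)$$

have disjoint supports. The polynomial pieces of $\epsilon^kB((z'-y)/\epsilon)$ have coefficients bounded independently of $\epsilon$ and $y$. A fixed small $c_1$ therefore gives $\|w_y\|_K\le1$. Also $\int w_y\ge c\epsilon^{k+s}$.

Run the algorithm on the zero function. It meets at most $N$ of the supports, so some support is missed with probability at least $3/4$. On that event it returns the same value for $w_y$ and $-w_y$. For one of the two signs, the mean square error is at least $\frac34(\int w_y)^2$. $\square$

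We next show that the estimator of [1] does not attain these rates in general.

**Theorem 4.** *Let $d\ge2$, $k\ge0$ and $\alpha^2>2$. There is a function $F\in C^{k-1}$ that vanishes on one side of the hyperplane $z_1+\dots+z_d=d$ and agrees with a $C_c^\infty$ function on the other, with the following property. For any generating vectors satisfying (6) and every $\epsilon>0$,*

$$e(F\circ\Phi^{-1};q)\ge c_\epsilon N^{-1/2-(2k+1)/(2d)-\epsilon}.$$

For this $F$, the flat estimator has RMSE $O(N^{-k-1})$ by Theorem 1.

**Proof.** The function $\sum_j\Phi^{-1}(u_j)$ has a positive definite Hessian at $u^*=\Phi(1,\dots,1)$. Near $u^*$, its level set is therefore a graph $u_1=\omega(\bar u)$, where $\bar u=(u_2,\dots,u_d)$ and $\nabla^2\omega$ is negative definite. Define $F=g\circ\Phi$ by

$$g(u)=1\{t>0\}\,t^k\psi_1(t)\,\psi_2(\bar u),\qquad t=u_1-\omega(\bar u).$$

Here $\psi_1$ and $\psi_2$ are smooth cutoffs with small supports, equal to 1 near $0$ and $\bar u^*$ respectively. Then

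$$\hat g(h)=\int_0^\infty t^k\psi_1(t)e^{-2\pi\mathrm ih_1t}dt\ \int\psi_2(\bar u)e^{-2\pi\mathrm i(h_1\omega(\bar u)+\bar h\cdot\bar u)}d\bar u.$$

The first factor is asymptotic to $k!\,(2\pi\mathrm ih_1)^{-k-1}$. If $\bar h/h_1$ is close to $-\nabla\omega(\bar u^*)$, the phase in the second factor has exactly one critical point. It is nondegenerate and lies where $\psi_2=1$. Stationary phase with parameters ([23], Theorem 7.7.6) gives

$$|\hat g(h)|^2\ge c|h|^{-d-2k-1} \tag{14}$$

for all sufficiently large $h$ in a fixed open cone.

Restrict the integral in (5) to $1/4\le|n|\Phi(t)\le1/2$, and use $\varphi_1(t)\le C_\delta\Phi(t)^{1-\delta}$ for $t\le0$. This gives $\sigma_j(n)\ge c_\delta|n|^{-2r-2\delta}$. By (6), the nonzero vectors of the dual lattice $\{h:h\cdot q\equiv0\}$ therefore have length at least $c_\delta N^{1/d-\delta}$, for every $\delta>0$.

The dual lattice has determinant $N$. By Minkowski's second theorem, its largest successive minimum, and hence its covering radius, is at most $Y=C_\delta N^{1/d+d\delta}$. The region where (14) holds contains a ball of radius $2Y$ at distance $O(Y)$ from the origin. The Voronoi cells of the dual vectors in this ball cover the concentric ball of radius $Y$, so there are at least $cY^d/N$ such vectors. By (1) and (14), $e(g;q)^2\ge cN^{-1}Y^{-2k-1}$. Taking $\delta$ small proves the claim. $\square$

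## 4. Case Studies

The rates in this section hold for fixed $d$ and for $q\in\mathcal Q$.

### 4.1. Statistical Models

In the Poisson mixed model considered in [1], the conditional likelihood is proportional to

$$G(x)=\prod_{j=1}^d\exp\big(y_j(x_j+\beta)-e^{x_j+\beta}\big),\qquad y_j\in\{0,1,2,\dots\}.$$

Each derivative of $G$ is $G$ times a polynomial in the variables $e^{x_j}$, and is therefore bounded. The derivatives of a logistic likelihood are bounded as well. Restricting either likelihood by linear inequalities of rank $s$ produces jumps. Corollary 1(b) gives the RMSE $O(N^{-1}\log^{s-1}N)$ for the restricted integral under a Gaussian prior, whatever the eigenvalues of the Laplace covariance.

Median regression has a likelihood proportional to $G(x)=\exp(-\sum_i|y_i-v_i\cdot x|)$. This function is continuous and is the exponential of an affine function on each cell. Under a Gaussian prior, the marginal likelihood is estimated with RMSE $O(N^{-1-1/s})$, where $s$ is the rank of the design matrix.

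### 4.2. Financial Models

The exercise boundary of an arithmetic Asian option is curved in Gaussian coordinates, but it is a hyperplane in the asset prices. Theorem 1 concerns an arbitrary Lebesgue integral, so we can apply it in those coordinates.

**Theorem 5.** *Suppose that $(\log S_1,\dots,\log S_d)$ is a nondegenerate Gaussian vector, and let $p_S$ be the density of $S$. Let the payoff $\Pi\in C^{k-1}$ be a polynomial on each cell of an arrangement of rank $s$. Then $w=\Pi p_S$ satisfies Assumption 2, so the flat estimator of $\mathbb E\,\Pi(S)$ obeys (9). The same holds after any invertible affine change of variables.*

**Proof.** Put $t=\log y$ on the positive orthant. Any derivative of $p_S(y)$, multiplied by any monomial in $y$, is a finite sum of terms

$$(\text{polynomial in }t)\times\exp(\text{linear function of }t)\times(\text{Gaussian density at }t).$$

Each term tends to zero as $|t|\to\infty$. Hence $p_S$, extended by zero, is smooth on $\mathbb R^d$, and all its derivatives decay faster than any power. This property is preserved by multiplication with polynomials and by affine changes of variables. $\square$

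Table 1 lists some consequences for the Black–Scholes model. There, $\bar S$ is an arithmetic average, $\kappa$ is the strike and $H$ is a barrier.

**Table 1.** RMSE bounds for the flat estimator in price coordinates.

| Option | Payoff | $k$ | $s$ | RMSE |
|---|---|---|---|---|
| Asian or basket call | $(\bar S-\kappa)_+$ | 1 | 1 | $O(N^{-2})$ |
| Digital Asian | $1\{\bar S>\kappa\}$ | 0 | 1 | $O(N^{-1})$ |
| Best of two averages | $(\max(\bar S^{(1)},\bar S^{(2)})-\kappa)_+$ | 1 | 2 | $O(N^{-3/2})$ |
| Lookback call | $(\max_jS_j-\kappa)_+$ | 1 | $d$ | $O(N^{-1-1/d})$ |
| Down-and-out call | $(S_d-\kappa)_+1\{\min_jS_j>H\}$ | 0 | $d$ | $O(N^{-1}\log^{d-1}N)$ |

### 4.3. Estimator Study

Theorems 1 and 4 show that the geometry of the sampling map matters as well as the tails of the proposal. The large Fourier coefficients of a flat interface lie near a single line, which most dual lattices avoid up to distance of order $N$. After Gaussian inversion they can fill a cone, which the dual of a CBC lattice enters at distance about $N^{1/d}$.

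These comparisons are asymptotic. The constants in Theorem 1 grow rapidly with $d$, and we do not claim an advantage over ODIS or LapIS at moderate $N$ in high dimension. Theorem 3 applies to methods that learn the integrand from its values. It does not restrict methods such as preintegration that are given the location of the interface.

## 5. Conclusions

In fixed dimension, flat importance sampling improves the rate $N^{-1+1/\alpha^2+\delta}$ of [1] to $N^{-1}$ times a power of $\log N$, and it extends this rate to integrands with polyhedral jumps. For $C^{k-1}$ integrands with sufficiently smooth and decaying pieces, where $k\ge1$, a randomly shifted lattice rule attains the optimal worst-case order $N^{-1-k/s}$. For jumps with $s\ge2$, a factor $\log^{s-1}N$ separates our upper and lower bounds. Closing this gap and finding a fast construction of the generating vector remain open.

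## Appendix A

We prove Lemma 2. The descent through faces in part (a) follows the treatment of indicator functions of polyhedra in [14].

**Proof of (a).** Each cell $P$ is invariant under translations in $V^\perp$. Fix $z_\perp\in V^\perp$, and let $Q$ be an $m$-dimensional face of $\bar P\cap(z_\perp+V)$, with direction space $V_m$. We claim that, for $f$ vanishing outside $[-R,R]^d$,

$$\Big|\int_Qf(z)e^{-2\pi\mathrm i\xi\cdot z}\Big|\le CR^m\|f\|_{C^{m^2}}\sum\prod_{j=1}^m\langle\pi_j\xi\rangle^{-1}. \tag{A1}$$

The integral uses $m$-dimensional measure. The sum runs over the chains descending from $V_m$ as in the definition of a flag. At least one such chain exists because the normals span $V$.

The claim is immediate if $m=0$ or $|\pi_m\xi|\le1$. Otherwise put $\theta=\pi_m\xi/|\pi_m\xi|$. The divergence theorem on $Q$ gives

$$\int_Qfe^{-2\pi\mathrm i\xi\cdot z}=\frac1{2\pi\mathrm i|\pi_m\xi|}\Big(\int_Q(\partial_\theta f)e^{-2\pi\mathrm i\xi\cdot z}-\sum_{Q'}(\theta\cdot n_{Q'})\int_{Q'}fe^{-2\pi\mathrm i\xi\cdot z}\Big).$$

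Here $Q'$ runs over the at most $M$ facets of $Q$, and $n_{Q'}\in V_m$ is the outer unit normal.

Apply this identity $m$ times to the integral over $Q$. The remaining interior term is at most $CR^m\|f\|_{C^m}|\pi_m\xi|^{-m}$. This is bounded by the right-hand side of (A1), since $|\pi_j\xi|\le|\pi_m\xi|$ for $j\le m$. Each boundary term carries a factor at most $C\langle\pi_m\xi\rangle^{-1}$ and involves at most $m-1$ derivatives of $f$. Since $(m-1)+(m-1)^2\le m^2$, induction on $m$ proves (A1).

Taking $m=s$ and integrating over $z_\perp$ gives

$$|\widehat{f1_P}(\xi)|\le CR^d\|f\|_{C^{s^2}}\sum_{\mathcal B}\prod_{j=1}^s\langle\pi_j\xi\rangle^{-1}. \tag{A2}$$

Because $v\in C^{k-1}$, its distributional derivatives of order at most $k$ are computed cell by cell. Further derivatives in directions of $V^\perp$ are also computed cell by cell, since those directions are parallel to every hyperplane. Therefore $\langle\xi\rangle^k\langle\xi_\perp\rangle^J|\hat v(\xi)|$ is at most a constant times a finite sum of terms $|\widehat{f1_P}(\xi)|$, where $f$ is a derivative of $v_P$ of order at most $k+J$. As $s^2+k+J\le K$, (A2) proves (a).

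**Proof of (b).** We first show that

$$\operatorname{vol}\{\Omega_{\mathcal B}\ge1/X\}\le CX^\tau\log^b(2X). \tag{A3}$$

Fix $\xi_\perp$ and put $Y=X\langle\xi_\perp\rangle^{-J}$. The corresponding section of the set is empty if $Y<1$. Otherwise divide $V$ into the regions

$$2^{m_j}\le\langle\pi_j\xi\rangle<2^{m_j+1}\quad(1\le j\le s),\qquad0\le m_1\le\dots\le m_s.$$

An orthonormal basis adapted to the flag shows that such a region has volume at most $C2^{|m|}$, where $|m|=\sum_jm_j$. It meets the section only if $|m|+km_s\le\log_2Y$.

For $k=0$, these volumes sum to at most $CY\log^{s-1}(2Y)$.

For $k\ge1$, put $n_j=m_s-m_j\ge0$ for $j<s$. Then $|m|=sm_s-|n|$, and the constraint becomes $(s+k)m_s\le\log_2Y+|n|$. Summing first over $m_s$ gives at most

$$C\sum_{n\in\mathbb N_0^{s-1}}2^{-|n|}\big(Y2^{|n|}\big)^\tau\le CY^\tau,$$

because $\tau<1$. Since $J\tau>d$, integration over $\xi_\perp$ proves (A3) in both cases.

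As $\tau<2$ and $\Omega_{\mathcal B}\le1$, (A3) implies $\Omega_{\mathcal B}\in L^2$. Clearly $\Omega_0\in L^2$ as well. The open balls of radius $\epsilon/2$ around the points of $Z$ are disjoint, and $\Omega_{\mathcal B}$ varies by a bounded factor on each. Hence (A3) implies (b).

**Proof of (c).** The same balls give $\sum_{\xi\in Z}\Omega(\xi)^2\le C\epsilon^{-d}$ for $\Omega=\Omega_{\mathcal B}$ and for $\Omega=\Omega_0$. Every factor of these functions is nonincreasing along rays, and

$$\frac{\langle x\rangle}{\langle Nx\rangle}\le\frac{1+1/|x|}{N}.$$

Let $|\xi|\ge\epsilon/2$. Apply this inequality $k$ times with $x=\xi$, and once with whichever of $\pi_s\xi$ and $\xi_\perp$ has length at least $|\xi|/2$. This gives

$$\Omega_{\mathcal B}(N\xi)\le C(N\epsilon)^{-k-1}\Omega_{\mathcal B}(\xi).$$

For $\Omega_0$, apply it once to the largest coordinate of $\xi$. Squaring and summing proves (c). $\square$
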